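# On the number of peaks of the negative binomial distributions of order *k*

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The local modes, or peaks, of the waiting time for the $r$-th success run of length $k$ are counted for $k,r\ge2$ under the three usual ways of counting runs. The distribution of type I has at most four peaks. Their exact number is determined, and four is attained for every $r$ when $k$ is large. For $k\ge5$ this distribution is unimodal if and only if $p\le (r-1)/r$, a criterion which fails for $k=2,3,4$. The distribution of type II is always unimodal. For type III and each fixed $k$, the largest number of peaks over all $p$ is of exact order $\sqrt r$.

## 1. Introduction and summary

Consider independent trials with success probability $p$, where $0<p<1$ and $q=1-p$. The waiting time for $k$ consecutive successes has generating function

$$G(z)=\frac{p^kz^k(1-pz)}{1-z+qp^kz^{k+1}}.$$

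The waiting time for the $r$-th run has the negative binomial distribution of order $k$. It is of type I if non-overlapping runs are counted, of type II if runs of length at least $k$ are counted, and of type III if overlapping runs are counted [2, 7]. The three generating functions are, respectively,

$$G(z)^r,\qquad G(z)\left(\frac{qzG(z)}{1-pz}\right)^{r-1},\qquad G(z)\big(pz+qzG(z)\big)^{r-1}.\tag{1.1}$$

Let $P_n$ denote the probabilities of type I. They satisfy the recurrence of Philippou and Georghiou [11],

$$vP_{kr+v}=q\sum_{j=1}^k\big(v+j(r-1)\big)p^{j-1}P_{kr+v-j},\qquad v\ge1.\tag{1.2}$$

Shao and Fu [12] found the modes of type I in some special cases, including the triple mode $6,7,8$ for $k=r=2$, $p=1/2$. Georghiou, Philippou and Psillakis [3] deduced from (1.2) an upper bound for the modes, a lower bound when $p\le(r-1)/r$, and a formula when $p=1/2$. Their lower bound comes from showing that $P_n$ increases up to an explicit point. This leads us to ask whether the condition $p\le(r-1)/r$ decides the shape of the whole distribution, and how often the probabilities can rise and fall in general.

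A *peak* is an interval of integers, usually a single point, on which the probabilities are constant and larger than at both neighbours. A distribution is unimodal if it has one peak. For $k,r\ge2$ we prove the following in Section 2.

| Type | Number of peaks |
|---|---|
| I | At most four. For $k\ge5$, exactly one if and only if $p\le(r-1)/r$. |
| II | Always one. |
| III | At most $C_k\sqrt r$ for all $p$, and more than $\sqrt r$ for $p$ close enough to 1. |

The closest earlier work known to us concerns the Poisson distribution of order $k$, a limit of type I. Mane [8] observed numerically that it has at most four peaks, and proved [9] that it decreases beyond $k$ when its parameter is small. Log-concavity of compound distributions has been studied by Hansen [4] and by Ninh and Prékopa [10], among others. However, the first three probabilities show that type I is not log-concave when $p>(r-1)/(r+1)$. Compound distributions with arbitrarily many peaks are classical [1]. We use the standard techniques of counting sign changes [5] and of exponential tilting.

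Throughout, $k,r\ge2$ unless otherwise stated, $[\,\cdot\,]$ denotes the indicator of a condition, and

$$K=k+1,\qquad N=r-1,\qquad \theta=q/p.$$

## 2. Main results

We first state the four theorems and then prove them in turn.

**Theorem 2.1:** *Consider the distribution of type I.*

*(a) For every $v\ge k+1$ there is a number $p_v=p_v(k,r)\in(0,1)$ such that $P_{kr+v}-P_{kr+v-1}$ has the sign of $p_v-p$. Moreover,*

$$p_{k+2}>p_{k+3}>\dots>p_{2k+1}\qquad\text{and}\qquad p_{2k+2}>p_{2k+3}>\cdots.$$

*(b) The number of peaks is*

$$1+[\,p>(r-1)/r\,]+[\,p_{k+1}<p<p_{k+2}\,]+[\,p_{2k+1}<p<p_{2k+2}\,].$$

*The three indicators correspond to local minima at $kr+1$, $kr+k+1$ and $kr+2k+1$.*

*(c) For every $r$ and all $k\ge k_0(r)$, there are four peaks for an interval of values of $p$.*

**Theorem 2.2:** *For $k\ge5$, the distribution of type I is unimodal if and only if $p\le(r-1)/r$.*

**Theorem 2.3:** *The distribution of type II is unimodal.*

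**Theorem 2.4:** *For every $k$ there is a constant $C_k$ such that the distribution of type III has at most $C_k\sqrt r$ peaks for all $r$ and $p$. For every $k$ and $r$, it has more than $\sqrt r$ peaks when $p$ is sufficiently close to 1.*

The proof of Theorem 2.1 treats the differences of the probabilities as polynomials in $\theta$. Let $U(x)=x+\dots+x^k$, and let $c(v,j)$ be the coefficient of $x^v$ in $U^j$. As is well known, $c(\cdot,j)$ is unimodal and symmetric about $Kj/2$. Since $G(z)=(pz)^k/(1-\theta U(pz))$, we have

$$P_{kr+v}=p^{kr+v}H_v,\qquad H_v=\sum_j\omega_j\,c(v,j),\qquad \omega_j=\binom{N+j}{j}\theta^j .$$

Thus $P_{kr+v}-P_{kr+v-1}$ has the sign of $D_v(\theta)=H_v-(1+\theta)H_{v-1}$. The term of degree $j$ in $D_v$ is

$$T_{v,j}=\omega_j\big(c(v,j)-c(v-1,j)\big)-\theta\omega_{j-1}c(v-1,j-1),\tag{2.1}$$

where quantities with a negative index are zero. By symmetry and unimodality,

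$$T_{v,j}\le0\quad\text{if } Kj\le 2v-1.\tag{2.2}$$

Since $(1-x)U=x-x^K$ and $j\omega_j=\theta(N+j)\omega_{j-1}$, we also have, for $j\ge1$,

$$T_{v,j}=\frac{N\theta}{j}\,\omega_{j-1}c(v-1,j-1)-\omega_j\,c(v-K,j-1).\tag{2.3}$$

In particular, $D_1=N\theta-1$, and $D_v>0$ for $2\le v\le k$.

**Lemma 2.1:** *The following identities hold:*

$$(Kj-v-1)T_{v+1,j}=-(j-1)\omega_jc(v,j)+\theta(kN+v+1-j)\,\omega_{j-1}c(v,j-1),\tag{2.4}$$

$$(Kj-v-1)T_{v+1,j}=(kj-v+1)T_{v,j}+k\theta(N+j-1)T_{v,j-1}.\tag{2.5}$$

*For $v\ge K$, the lowest term of $D_v$ has degree $m=\lceil (v-1)/k\rceil$, and the coefficients of $D_v$ change sign exactly once, from negative to positive.*

**Proof of Lemma 2.1:** Differentiating $(1-x)U=x-x^K$ gives $(1-x)xU'=xU+K(1-x)U-kx$. Multiply by $jU^{j-1}$ and compare coefficients:

$$(Kj-v)c(v,j)-(kj-v+1)c(v-1,j)-kj\,c(v-1,j-1)=0 .$$

This is a discrete form of the classical recurrence for Eulerian numbers and B-splines. Let $R(v,j)$ be its left side multiplied by $\omega_j$. Then (2.4) is the equation $R(v+1,j)=0$, and (2.5) is the equation $R(v+1,j)-R(v,j)-\theta R(v,j-1)=0$.

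For $v\ge K$, (2.1) gives $T_{v,j}=0$ for $j<m$ and $T_{v,m}<0$. The highest term $T_{v,v}$ is positive by (2.3). It remains to show that no positive term precedes a negative one. This holds for $v=K$ by (2.3), and we proceed by induction.

Suppose that $T_{v+1,i}>0>T_{v+1,j}$ with $i<j$. Then $Ki>v+1$ by (2.2). In (2.5), the factor multiplying $T_{v,j}$ is non-negative whenever $T_{v,j}\neq0$. Hence one of $T_{v,i-1},T_{v,i}$ is positive and one of $T_{v,j-1},T_{v,j}$ is negative. This contradicts the induction hypothesis. □

By the lemma, for $v\ge K$ the polynomial $D_v$ has a single positive root $\theta_v$, and has the sign of $\theta-\theta_v$. We put $p_v=1/(1+\theta_v)$.

Now fix $v\ge k+2$ with $v\ne2k+1$, and write

$$s=\frac{v+1}{K},\quad y_j=j-s,\quad y=y_m,\quad u=Ky,\quad t_j=-T_{v,j},$$

$$\alpha=k\theta,\quad a=\alpha(N+s-1),\quad b=s-2,\quad \chi(x)=\frac a{x+1}-\frac bx .$$

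Here $u=(km-v+1)+(m-2)$ is a positive integer. For the excluded value $v=2k+1$ it would be zero.

**Lemma 2.2:** *Let $S(\theta)=k(1+\theta)D_v-KD_{v+1}$. Then*

$$S=\sum_{j\ge m}t_j\chi(y_j),\qquad \frac{d}{d\theta}\big(\theta^{-s}S\big)=-\theta^{-s-1}(a-b)D_v .\tag{2.6}$$

**Proof of Lemma 2.2:** Divide (2.5) by $y_j$ and sum over $j\ge m$. The first formula follows because $kj-v+1=ky_j-b$ and $k\theta(N+j)=k\theta(y_j+1)+a$. The second follows by termwise differentiation. □

We need two further facts. First, put $\delta_j=c(v-1,j)-c(v,j)$, so that $t_j=\omega_j\delta_j+\theta\omega_{j-1}c(v-1,j-1)$. By symmetry, $\delta_j$ is the coefficient of $x^{kj-v+1}$ in $(1-x^k)^j(1-x)^{1-j}$. Hence

$$\delta_j=\sum_{i=0}^{j-m}(-1)^i\binom ji\binom{Ky_j-ik}{j-2}.\tag{2.7}$$

Second, if $P_{kr+n}$ is at least as large as its $k$ predecessors, then (1.2) gives

$$n\le N\theta\sum_{j=1}^kj(1+\theta)^{k-j}=N\theta\sum_{i\ge0}\binom K{i+2}\theta^i .\tag{2.8}$$

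This is the argument of [3, Theorem 2.1].

**Proof of Theorem 2.1:** (a) We must show that $\theta_{v+1}>\theta_v$, or equivalently that $S(\theta_v)>0$. We use induction on $v$, and suppose for a contradiction that $\theta_{v+1}\le\theta_v$.

*Case 1: $m=2$, that is, $k+2\le v\le2k$.* Here $b<0$, so $\chi$ is strictly decreasing on $(0,\infty)$. At $\theta_v$ the $t_j$ have sum zero, and their signs change once, from positive to negative. Hence $S(\theta_v)>0$.

*Case 2: $m=3$, that is, $2k+2\le v\le3k+1$.* Here $0<y<1$, $s=3-y$ and $b=1-y$. Define $\theta^\circ$ by $k\theta^\circ(N+s)=L$, where $L=6-3y$. From (2.4),

$$KD_{v+1}=\sum_{j\ge3}\omega_jc(v,j)\left(\frac{\theta(kN+v-j)}{y_j+1}-\frac{j-1}{y_j}\right).$$

We have $\theta^\circ(kN+v-j)<L$. Also $L<(j-1)(1+1/y_j)$. Indeed, the right side is $2+2/y$, $3+3/(1+y)$ and $4+4/(2+y)$ for $j=3,4,5$, and it exceeds 6 for $j\ge6$. Thus $D_{v+1}(\theta^\circ)<0$, and so $\theta^\circ<\theta_{v+1}\le\theta_v$.

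At $\theta^\circ$ we have $\alpha\le L/(4-y)\le3/2$. Put $A=6-\alpha$ and $\rho=a/b=(A-3y)/(1-y)$, so that $\rho\ge9/2$. By (2.6), $\theta^{-s}S$ increases on $[\theta^\circ,\theta_v]$. It therefore suffices to prove $S(\theta^\circ)>0$, and we take $\theta=\theta^\circ$ for the rest of this case.

All partial sums $t_3+\dots+t_j$ are positive, by Lemma 2.1 and $D_v<0$. Moreover,

$$\chi(x)-\chi(x+1)=\frac{b(\rho x-x-2)}{x(x+1)(x+2)}$$

is positive for $x\ge1$. With $\tau_j=t_j/(K\omega_3)$, summation by parts gives

$$\frac{S}{K\omega_3}>S_J:=\sum_{j=3}^J\tau_j\big(\chi(y_j)-\chi(y_J+1)\big),\qquad J\ge3.$$

Let $\ell_j=k\omega_j/\omega_{j-1}=(L+\alpha y_j)/j$ and $w=k-2u-2$. Formula (2.7) gives $\tau_3=y$ and

$$\delta_4=\tfrac12\big(Kk+u(2K-3u-5)\big),\qquad \delta_5=\tfrac18w(5k^2+4-w^2).$$

Since $\tau_4\ge\ell_4\delta_4/(Kk)$, we get $\tau_4\ge\ell_4/3$ if $y<1/2$, and $\tau_4\ge\ell_4/2$ if $y<1/3$.

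Suppose first that $y\ge1/4$, so that $\rho\ge7-4\alpha/3\ge5$. If $y\ge1/2$, then $S_3\ge0$. Otherwise we use $S_4$, which is a positive multiple of

$$\Psi=2\rho y(2+y)-2(1+y)(3+y)+\tau_4\big(\rho(1+y)-3-y\big).$$

This expression increases in each of $y,\rho,\tau_4$. If $1/3\le y<1/2$, then $\tau_4\ge3/8$ and $\Psi\ge-10/9+5/4>0$. If $1/4\le y<1/3$, then

$$\Psi\ge-\frac14-\frac{3\alpha}2+\frac{20+5\alpha}{32}\left(\frac{11}2-\frac{5\alpha}3\right).$$

The right side is concave in $\alpha$, with values $51/16$ and $5/64$ at $\alpha=0$ and $3/2$. So it is positive.

Suppose now that $y<1/4$. Then $k\ge4u$ and $0\le w\le k-4$. We bound $\tau_5$ and $\tau_6$ from below.

For $\tau_5$, we have $\delta_5\ge wKk/2$ and $c(v-1,4)\ge c(3k,4)=\binom{k+3}3-4\ge Kk^2/6$. Also $\ell_4\ell_5\ge L(L+3\alpha)/20\ge\frac9{10}(2+\alpha)(1-y)$ and $(1-y)w/k\ge1-5y$. Hence $\tau_5\ge0$ and

$$\tau_5\ge\frac{\ell_4\ell_5w}{2k}+\frac{\alpha\ell_4}6\ge\frac9{20}(2+\alpha)(1-5y)+\frac\alpha5 .$$

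For $\tau_6$, the identity $(1-x)^2U^6=x^2(1-x^k)^2U^4$ shows that the second differences of $c(\cdot,6)$ are at least $-2\max c(\cdot,4)=-(4k^3+2k)/3$. Since $c(\cdot,6)$ is symmetric about $3K=v+u+1$,

$$-\delta_6\le\left(u+\tfrac32\right)\frac{4k^3+2k}3\le\frac{25}6\,yKk^3 .$$

Further, $c(v-1,5)\ge-\delta_6$, so $t_6\ge(\omega_6-\theta\omega_5)\delta_6$. Using $\alpha^3N(N+4)(N+5)\le\alpha^3(N+3)^3=(L+\alpha y)^3\le216$, we obtain

$$\tau_6\ge\frac{\alpha^3N(N+4)(N+5)}{120}\cdot\frac{\delta_6}{Kk^3}\ge-\frac{15}2y .$$

Now

$$\frac{y+5}bS_6=\sum_{j=3}^6(7-j)\tau_j\xi_j,\qquad \xi_j=\frac{\rho}{y_j+1}-\frac{y+5}{(y+4)y_j}.$$

From $\rho\ge A(1+y/3)$ and $(y+5)/(y+4)\le5/4$ we get

$$y\xi_3\ge\frac{Ay(3+y)}{3(1+y)}-\frac54,\qquad \xi_4\ge\frac A2-\frac54+\frac y2,\qquad \xi_5\ge\frac A3-\frac58 .$$

Also $0<\xi_6\le A/3-5/8$. Indeed, $\xi_6-A/3$ decreases in $A$, and at $A=9/2$ we have $\xi_6\le5/4-3/8$. Consequently $(y+5)S_6/b$ is at least

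$$\begin{aligned}\Phi(y,\alpha)={}&\frac{4(6-\alpha)y(3+y)}{3(1+y)}-5+\frac38(6-3y+\alpha+\alpha y)\left(\frac74-\frac\alpha2+\frac y2\right)\\&+\left(\frac9{10}(2+\alpha)(1-5y)+\frac{2\alpha}5-\frac{15y}2\right)\left(\frac{11}8-\frac\alpha3\right).\end{aligned}$$

On $[0,1/4]\times[0,3/2]$ this function is concave in each variable separately. Its values at $(0,0)$, $(0,3/2)$, $(1/4,0)$ and $(1/4,3/2)$ exceed $1.41$, $1.09$, $0.69$ and $0.10$, respectively. Hence $\Phi>0$, which settles Case 2.

*Case 3: $m\ge4$, that is, $s\ge3$.* Take $\theta=\theta_v$. By the induction hypothesis and our supposition, $D_i\ge0$ for $2k+2\le i\le v+1$. So (2.8) applies with $n=v+1=Ks$. As $\binom K{i+2}\le\binom K2(k/3)^i$, it gives $s(1-\alpha/3)\le N\alpha/2$, an inequality which is trivial when $\alpha\ge3$. Therefore

$$a\ge\alpha(N+2s/3)\ge2s .$$

Let $j^*$ be the first index with $t_{j^*}<0$, and put $y^*=y_{j^*}$. By (2.2), $y^*\ge s-2/K$, so $b(1+1/y^*)<s-1$. Since $\sum t_j=0$, we may subtract $\chi(y^*)$ from $\chi$ in (2.6). This gives

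$$(y^*+1)S=\sum_{j\ge m}t_j(j^*-j)\,\xi(y_j),$$

where

$$\xi(x)=\frac a{x+1}-\frac{b(1+1/y^*)}x>\frac{(s+1)x-(s-1)}{x(x+1)}.$$

Each factor $t_j(j^*-j)$ is non-negative, and the first is positive. Thus $S>0$ if $y\ge(s-1)/(s+1)$.

Otherwise $y<(m-1)/(m+1)$, and only the term $j=m$ can be negative. We show that the next term outweighs it. We have $u\le k$, and $u<k$ if $m=4$. Hence the integer $j^*-m$, being at least $m-2(u+1)/K$, is at least 3. Since $\xi(y+1)>1/(y+1)$ and $s<m$, it suffices to prove

$$\frac{t_{m+1}}{t_m}\ge\frac32\cdot\frac{m-1-(m+1)y}y .\tag{2.9}$$

By (2.7), $\delta_m=\binom u{m-2}$ and $\delta_{m+1}=\binom{u+K}{m-1}-(m+1)\binom{u+1}{m-1}$. Keeping three terms of Vandermonde's convolution, we get

$$\frac{\delta_{m+1}}{\delta_m}\ge K-\frac{(m+1)(u+1)}{m-1}+\binom K2(m-2)\left(\frac1u+\frac{m-3}{u^2}\right)+\binom K3\frac{(m-2)(m-3)}{u^2}.$$

The first two terms together are at least $-2K/3\ge-k$. Also $t_m=\omega_m\delta_m$ and $k\omega_{m+1}/\omega_m\ge2s/(m+1)\ge4/3$. It follows that

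$$\frac{t_{m+1}}{t_m}\ge\frac43\left(\frac{(m-2)(m-3)}{6y^2}+\frac{m-2}{2y}-1\right).$$

So (2.9) follows from

$$4(m-2)(m-3)-(15m-3)y+(27m+3)y^2>0 .$$

This quadratic has negative discriminant. For $m=4$ the discriminant is $3249-3552$. For $m\ge5$, both $16(m-2)(m-3)$ and $27m+3$ exceed $15m-3$. This completes the proof of (a).

(b) By (a), $D_v\le0$ implies $D_{v+1}<0$ unless $v\in\{1,K,2k+1\}$. A descent can therefore be followed by an ascent, possibly after ties, only at these three places. If $D_v=0$ at one of them, then $D_{v-1}>0$. So each local minimum between two peaks is a single point with $D_v<0<D_{v+1}$, and the formula follows.

(c) Put $\Delta_v=p^vD_v$. Then

$$\sum_v\Delta_vz^v=(1-z)\left(1+\frac{qz}{1-z}\right)^r\left(1+\frac{qp^kz^K}{1-z}\right)^{-r}.\tag{2.10}$$

Fix $r$, let $q=x/k$, and let $k\to\infty$. Expanding (2.10) gives, locally uniformly in $x>0$,

$$k\Delta_K\to-rxe^{-x},\qquad k^2\Delta_{2k+1}\to\psi(x),\qquad k^2\Delta_{2k+2}\to\psi(x)+\binom{r+1}2x^2e^{-2x},$$

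where

$$\psi(x)=\sum_{j=2}^r\binom rj\frac{2^{j-2}x^j}{(j-2)!}-rxe^{-x}\sum_{j=1}^r\binom rj\frac{x^j}{(j-1)!}.$$

The function $\psi$ is negative near 0 and positive for large $x$. Hence $k(1-p_{2k+1})$ stays in a compact subset of $(0,\infty)$. For large $k$, at $p=p_{2k+1}$ we therefore have $\Delta_1<0$, $\Delta_K<0$ and $\Delta_{2k+2}>0$. Also $\Delta_{k+2}>0$ by (a). Every slightly larger $p$ gives four peaks. □

**Remark 2.1:** For $r=2$, (2.10) shows that $p_{k+1},p_{k+2},p_{2k+1},p_{2k+2}$ are the roots in $(0,1)$ of

$$q-2p^k,\qquad1-4p^k,\qquad1-2p^k\big(2+(k-1)q\big),\qquad1-2p^k(2+kq)+3p^{2k}.$$

For example, $k=19$ and $p=0.9$ give four peaks. For $k=2$ we get $p_3=p_4=1/2$, and this coincidence produces the triple mode $6,7,8$. By Theorem 2.1(a), three equal consecutive positive probabilities can only be centred at $kr+k+1$ or $kr+2k+1$.

**Proof of Theorem 2.2:** By Theorem 2.1(b), it suffices to show that $D_K>0$ and $D_{2k+1}>0$ at $\theta=1/N$. At this value $\omega_{j}/\omega_{j-1}=(1+j\theta)/j$, and (2.3) gives

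$$D_K\ge-\frac{\omega_1}2+\frac{(k-1)\omega_2}3>0.$$

Using $c(2k,j)=\binom{2k-1}{j-1}-j\binom{k-1}{j-1}$, it also gives

$$D_{2k+1}=\sum_{j\ge1}\omega_j\left(\frac1{j+1}\binom{2k-1}{j-1}-(1+\theta)\binom{k-1}{j-1}\right).$$

Expand $\binom{2k-1}{j-1}$ by means of

$$(1+x)^{2k-1}=\sum_{i\ge1}\binom{k-1}{i-1}x^{i-1}(1+x)(2+x)^{i-1},$$

keeping only the two lowest terms of $(1+x)(2+x)^{i-1}$. We obtain

$$D_{2k+1}\ge\sum_{i\ge1}\binom{k-1}{i-1}\omega_i\eta_i,\qquad \eta_i=\frac{2^{i-1}}{i+1}+\frac{2^{i-2}(1+(i+1)\theta)}{i+2}-1-\theta .$$

Here $\eta_1=-(1+2\theta)/3$, $\eta_2=-(1+3\theta)/12$, $\eta_3\ge2/5$, and $\eta_i\ge1$ for $i\ge4$. Hence, for $k\ge5$,

$$\frac{D_{2k+1}}{\omega_2}\ge-\frac23+(1+3\theta)(k-1)\left(\frac{k-2}{15}-\frac1{12}\right)+\frac1{12}\binom{k-1}3\ge\frac2{15}.\qquad\square$$

**Remark 2.2:** The restriction $k\ge5$ is necessary. There is a local minimum at $kr+k+1$ for $(k,r,p)=(2,3,0.64)$ and for $(3,10,0.9)$. For $k=4$ and $\theta=1.09/N$, we have $D_9\to-0.022\ldots$ and $D_{10}\to0.004\ldots$ as $r\to\infty$. In all three examples $p\le(r-1)/r$.

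We shall use the following facts [6]. For non-negative sequences without internal zeros, convolution preserves log-concavity, and the convolution of a log-concave distribution with a unimodal one is unimodal.

**Proof of Theorem 2.3:** Formula (2.3) with $N=0$ shows that the coefficients of $G$ are non-increasing from $z^k$ on. By (1.1), it therefore suffices to show that $G(z)/(1-pz)$ has log-concave coefficients. Up to a shift and a constant factor, these are the coefficients $g_v>0$ of $(1-z+qp^kz^K)^{-1}$. The ratios $\rho_v=g_v/g_{v-1}$ satisfy

$$\rho_1=\dots=\rho_k=1,\qquad \rho_v=1-\frac{qp^k}{\rho_{v-1}\cdots\rho_{v-k}}\quad(v>k).$$

By induction they are non-increasing. □

We turn to type III, and treat small $p$ first.

**Lemma 2.3:** *There is $p_0=p_0(k)>0$ such that, for $p\le p_0$ and all $r$, the distribution of type III has at most $k+1$ peaks.*

**Proof of Lemma 2.3:** Put $Y(z)=(pz)^k(1-pz)/(1-p^kz^k)$ and $\beta_i=\binom Ni\theta^i$. Let $e_i(n)$ be the coefficient of $z^n$ in $YG^i$. Since $(1-z)G=(1-G)Y$, the successive differences of the probabilities are, up to a shift and a positive factor,

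$$\sum_{i=0}^{N+1}(\beta_i-\beta_{i-1})e_i(n),\qquad n\ge k.\tag{2.11}$$

We consider $n\ge2k$ and $\theta>2$, and absorb the term $i=0$ by replacing $e_1$ with $e_1+e_0/(N\theta-1)$.

As $p\to0$, the polynomial $1-\theta U(pz)$ tends to $1-z$. So it equals $1-\gamma z$ times a polynomial tending to 1, where $\gamma\to1$. For $1\le i\le5$, it follows that $G^i$ and $\sum_{n\ge2k}e_i(n)z^n$ have the respective forms

$$(pz)^{ik}\frac{Z(z)}{(1-\gamma z)^i}\qquad\text{and}\qquad(pz)^{(i+1)k}\frac{Z(z)}{(1-\gamma z)^i}.$$

In each case $Z$ is analytic and tends to 1, uniformly in $N$ and in $|z|\le2$.

For any such $Z$, let $\gamma^vf_i(v)$ be the coefficient of $z^v$ in $Z(z)(1-\gamma z)^{-i}$. Cauchy's estimates give, uniformly in $v$,

$$f_i(v)=(1+o(1))\binom{v+i-1}{i-1}\quad(1\le i\le5,\ v\ge0),\qquad vf_0(v)=o(1).$$

Also $f_i(v)-f_i(v-1)=f_{i-1}(v)$. For small $p$ and $i=3,4,5$, we conclude that

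$$f_i(v)^2-f_i(v-1)f_i(v+1)=f_{i-1}(v)f_{i-1}(v+1)-f_i(v)f_{i-2}(v+1)>0,$$

because the ratio of the two products on the right is $(i-1)/(i-2)+o(1)$. Multiplying repeatedly by $G^3$, we see that $e_i$ is log-concave for every $i\ge3$. Since $e_{i+1}$ is the convolution of $e_i$ with the coefficients of $G$, the ratio $e_{i+1}(n)/e_i(n)$ is non-decreasing on the support $n\ge(i+1)k$ of $e_i$. The same holds for $i=1,2$, because

$$1-\frac{f_i(v-1)}{f_i(v)}=\frac{i-1+o(1)}{v+i-1}\qquad(v\ge1,\ 1\le i\le3)$$

and the support of $e_{i+1}$ starts $k$ places after that of $e_i$.

Thus $e_j(n+1)e_i(n)\ge e_j(n)e_i(n+1)$ for $1\le i<j$. The numbers $\beta_i-\beta_{i-1}$, $i\ge1$, change sign once, from positive to negative. Hence the ratio of the negative part of (2.11) to its positive part is non-decreasing for $n\ge2k$. So (2.11) changes sign at most once in that range. □

Let $V$ be the waiting time of type III minus $k+N$, and put $W(x)=U(x)-x^k$. By (1.1), $Q_v:=P(V=v)=p^{k+N+v}h_v$, where

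$$F(x):=\sum_vh_vx^v=\frac{(1-\theta W)^N}{(1-\theta U)^{N+1}}=\frac1{1-\theta W}\left(1-\frac{\theta x^k}{1-\theta W}\right)^{-r}.\tag{2.12}$$

Expanding the last expression gives

$$h_v=\sum_{n_1+2n_2+\dots+kn_k=v}\binom{j}{n_1,\dots,n_k}\binom{N+n_k}{n_k}\theta^{j},\qquad j=n_1+\dots+n_k.\tag{2.13}$$

**Lemma 2.4:** *Given $B>0$, there are $\varepsilon,\mu_0>0$, depending only on $k$ and $B$, such that $h_v<h_{v-1}$ whenever $v\le BN$, $v^2/N\ge\mu_0$ and $\theta\le\varepsilon v/N$.*

**Proof of Lemma 2.4:** Put $\mu=v^2/N$, and take $\varepsilon\le1$. Let $\mathbb E_v$ denote the average over the tuples in (2.13), weighted by their summands.

For $i<k$, the injective substitution $(n_i,n_k)\mapsto(n_i-k,n_k+i)$ multiplies a summand by at least

$$n_i(n_i-1)\cdots(n_i-k+1)\,(\theta v)^{i-k}\mu^{-i}.$$

So the average of this falling factorial is at most $(\theta v)^{k-i}\mu^i\le\varepsilon\mu^k$. The same bound holds with $\mathbb E_{v-1}$. By Jensen's inequality, both $\mathbb E_vn_i$ and $\mathbb E_{v-1}n_i$ are at most $\eta\mu$, where $\eta=k/\mu_0+\varepsilon^{1/k}$. Since $\mu\le Bv$, we get $\mathbb E_vn_k\ge v/(2k)$ when $\eta$ is small.

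The substitution $(n_{k-1},n_k)\mapsto(n_{k-1}+1,n_k-1)$ gives the identity

$$h_v\,\mathbb E_v\frac{n_k^2}{N+n_k}=h_{v-1}\,\mathbb E_{v-1}n_{k-1}.$$

The average on the left is at least $\mu/(4k^2(1+B))$, and that on the right is at most $\eta\mu$. It remains to take $\eta$ small. □

**Proof of Theorem 2.4:** For the lower bound, fix $k$ and $r$ and let $\theta\to0$. By (2.13), $h_v$ has order $\theta^{\lceil v/k\rceil}$, and

$$\frac{Q_{ik+1}}{Q_{ik}}\to0\quad(i\ge0),\qquad\frac{Q_{ik}}{Q_{ik-1}}\to\frac{N+i}{i^2}\quad(i\ge1).$$

So $0,k,\dots,Ik$ are peaks, where $I$ is the largest integer with $I(I-1)<N$. Since $I(I+1)\ge N$ and $I\ge1$, we have $I+1>\sqrt r$.

For the upper bound, Lemma 2.3 allows us to assume $p\ge p_0$, so that $\theta$ is bounded. Below, $\kappa>0$ and the constants implied by $\lesssim$, $\asymp$ and $O$ depend only on $k$.

*The right tail.* By (1.1), $V$ is a mixture of shifted distributions of type I with parameters $1,\dots,r$. The first of these is non-increasing. For each of the others, Theorem 2.1(a) shows that $D_n\ge0$ with $n\ge3K$ implies (2.8). Hence there is $B=B(k)$ such that $Q_v<Q_{v-1}$ for $v>BN$.

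Let $M=\mathbb EV$. It now suffices to prove, for a large constant $C_0$, that $Q_v-Q_{v-1}$ has the sign of $M-v$ whenever

$$C_0\sqrt N\le v\le BN\qquad\text{and}\qquad|v-M|\ge C_0\sqrt N.\tag{2.14}$$

Indeed, only $O(\sqrt N)$ values $v\le BN$ are then left out. Fix $v$ satisfying (2.14), and put $\mu=v^2/N$, so that $C_0^2\le\mu\le Bv$.

*Tilting.* Choose $x>0$ with $\theta U(x)<1$ so that the distribution $\pi_n=h_nx^n/F(x)$ has mean $v$. The choice $x=p$ would give $Q$. Put $w_i=\theta x^i$ and $w=w_1+\dots+w_k$. By (2.12), $\log F(x\zeta)=\sum\nu_n\zeta^n$, where all $\nu_n\ge0$ and

$$\nu_i\ge w_i\quad(i<k),\qquad\nu_k\ge rw_k,\qquad\nu_{k+1}\ge rw_kw_1 .$$

Differentiating (2.12) gives $v\ge rkw_k/(1-w)$. If $w\ge1/2$, then $x\gtrsim1$ because $\theta$ is bounded, and so $w_k\gtrsim1$. As $v\le BN$, we conclude that $1-w\gtrsim1$ in all cases.

Consequently $\log F(x\zeta)\lesssim w+rw_k$ for some fixed $\zeta>1$. The first three cumulants $\sum n^i\nu_n$, $i=1,2,3$, are therefore all $\asymp w+rw_k$. In particular $rw_k\asymp v$ for large $C_0$.

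The same comparison of cumulants holds for every tilt between $x$ and $p$, since $1-\theta U(p)=p^k\gtrsim1$. The derivative of the logarithm of the mean with respect to $\log x$ is the ratio of the variance to the mean. Thus $\log(x/p)$ has the sign of $v-M$, and

$$|\log(x/p)|\gtrsim|\log(v/M)|\gtrsim\min\left(1,\frac{|v-M|}v\right)\ge\frac{C_0}{\sqrt\mu}.\tag{2.15}$$

Suppose that $\theta\le\varepsilon v/N$, with $\varepsilon$ as in Lemma 2.4. Then $Q_v<Q_{v-1}$. Also $x^k=w_k/\theta\gtrsim1/\varepsilon$, so $x>1$ if $\varepsilon$ was chosen small enough. Hence $v>M$, as required.

*Fourier inversion.* Suppose finally that $\theta>\varepsilon v/N$. Then $x\lesssim1$, so $w_1\gtrsim w_k$. This gives $\nu_k\gtrsim v$ and $\nu_{k+1}\gtrsim\mu$. The characteristic function $\varphi$ of $(\pi_n)$ therefore satisfies

$$|\varphi(t)|\le\exp\big(-\kappa v(1-\cos kt)-\kappa\mu(1-\cos Kt)\big).$$

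On $\pi/k\le|t|\le\pi$, the sum $(1-\cos kt)+(1-\cos Kt)$ is bounded away from zero. After decreasing $\kappa$, the integral of $|\varphi|$ over this range is $O(e^{-\kappa\mu}/\sqrt v)$. On $|t|\le\pi/k$ we have

$$|\varphi(t)|\le e^{-\kappa vt^2},\qquad\log\varphi(t)=ivt-\tfrac12\sigma^2t^2+O(v|t|^3),\qquad\sigma^2\asymp v.$$

For large $C_0$, Fourier inversion now gives

$$\pi_v\gtrsim\frac1{\sqrt v},\qquad|\pi_v-\pi_{v-1}|\lesssim\int_{-\pi}^{\pi}|t\varphi(t)|\,dt\lesssim\frac1v+\frac{e^{-\kappa\mu}}{\sqrt v}.$$

Hence

$$\log\frac{Q_v}{Q_{v-1}}=-\log\frac xp+\log\frac{\pi_v}{\pi_{v-1}}=-\log\frac xp+O\left(\frac1{\sqrt\mu}\right).$$

By (2.15), this has the sign of $M-v$ when $C_0$ is large. □
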